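\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setlist{leftmargin=*,itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\title{Short Proofs of Copy-Optimal Learning\\ for Structured Fermionic States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
We give short, self-contained proofs of both main theorems of Amidi, Asadian
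and Moosavian on learning non-Gaussian fermionic states after an unknown
quadratic evolution. The paired-magic orbit needs
$\Theta(n^4[n^2+\log(1/\delta)]/\epsilon^2)$ fixed-basis quartic signs. We
attain this with one singular-vector iteration, which finds, tests and refines
each hidden block separately. Unknown disjoint-branch inputs need
$\Theta([n^2+\log(1/\delta)]/f)$ expected runs at infidelity $f\le1/n$ when
reference preparations are available. We attain this with an exactly unbiased
covariance measurement, so that two rounds determine the circuit. One cube of
rotations gives both dimension lower bounds. The parameter ranges are those of
the original theorems, and classical processing remains polynomial.
\end{quote}

\section{Introduction}
Quadratic evolution rotates the $2n$ Majorana operators of an $n$-mode system.
If the input is a product of simple blocks, the output is still such a product,
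but in a hidden frame. To learn the state one has to find that frame from noisy
correlations. An optimal copy count leaves no room to lose even a logarithm on
the way.

For Gaussian inputs, two-point correlations
suffice~\cite{aaronson,bittel}, and optimal rates are known for collective and
for single-copy measurements~\cite{chen,rubin}. The magic inputs of fermion
sampling~\cite{oszmaniec} require higher correlations. Heo, Shin and
Oh~\cite{heo} learn states of this kind when the evolution conserves particle
number. Amidi, Asadian and Moosavian~\cite{source} allow every quadratic
evolution and find the optimal cost in two access models. Their proofs, the
only ones we know, pass through more than forty lemmas. Much of that work
controls a long sequence of corrections to a global frame.

Here we remove those corrections. In the first model, a vector close to a
hidden block determines the whole block through a singular value
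decomposition. Repeating the decomposition contracts the error to the level of
the noise on the \emph{true} block. These noise levels have a small sum of
squares, so the blocks can be estimated separately and orthogonalized once. In
the second model, a random Majorana reflection and a random braid together
measure the covariance without bias, and with variance $O(n^2)$ near a Fock
state. No bias then remains to be corrected.

The models are recalled in Section~\ref{sec:setting}, and the theorems and
learners appear in Section~\ref{sec:results}. Sections~\ref{sec:scope}
and~\ref{sec:discussion} delimit the claims and credit the borrowed ideas. The
appendices contain the complete proofs; they invoke no result
of~\cite{source}.

\section{Setting and access}\label{sec:setting}
\subsection{States}
\noindent\emph{Modes and circuits.}
Put $d=2n$, $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and
$\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$. Each $R\in O(d)$ has a unitary $U_R$,
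unique up to phase, with $U_R^\dagger\gamma_pU_R=\sum_qR_{pq}\gamma_q$. It
preserves fermion parity if $\det R=1$ and reverses it otherwise. A Gaussian
circuit is a $U_R$ with $R\in SO(d)$. It is passive if it conserves particle
number.

\noindent\emph{The paired orbit.}
For $n=4B$ let $\ket\omega=(\ket{1100}+\ket{0011})/\sqrt2$ and
$\ket\Omega=\ket\omega^{\otimes B}$. The targets are the states
$U_R\ket\Omega$ with $R\in SO(d)$.

\noindent\emph{Structured inputs.}
Partition the modes into cores $C_0,C_1$ and branches $F_{bl}$, where
$1\le b\le B$, $1\le l\le L_b$, $B\ge0$ and $L_b\ge2$. Every branch has at
least three modes, and the branch sizes in a block $b$ have a common parity.
With $a_F^\dagger$ the ordered product of the creation operators in $F$, put
\[
 \ket\Xi=a_{C_1}^\dagger\prod_{b=1}^B\Bigl(\sum_lc_{bl}\,a_{F_{bl}}^\dagger\Bigr)\ket0,
 \qquad c_{bl}\ne0,\qquad\sum_l|c_{bl}|^2=1 .
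\]
The target is $\ket\Psi=U_R\ket\Xi$. The partition, the amplitudes and
$R\in SO(d)$ are all unknown. We call $|c_{bl}|^2$ the weight of a branch, and
the occupation strings in the support of $\Xi$ its patterns. Distinct patterns
have Hamming distance at least six.

\noindent\emph{Error.}
A reported density operator $\sigma$ has infidelity $1-\bra\Psi\sigma\ket\Psi$
with a target $\Psi$. For pure reports this is the squared trace distance.

\subsection{Access models}
\noindent\emph{Quartic signs.}
A run measures one product $\gamma_p\gamma_q\gamma_r\gamma_s$, $p<q<r<s$, on a
fresh target and returns its sign.

\noindent\emph{Reference preparations.}
A run supplies a target, a reference $U_R\ket z$ for a chosen
$z\in\{0,1\}^n$, or an input $\Xi$. All occupations are then read. On targets
and references the learner may first apply a Gaussian circuit of its choice.
Runs may be chosen adaptively, and all three kinds are counted.

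\section{Results}\label{sec:results}
The following statements are Theorems 1 and 2 of~\cite{source}, with new
learners.

\subsection{The paired orbit from quartic signs}
\begin{theorem}[Optimal quartic learning]\label{thm:one}
Fix $\epsilon_{\max}<1/\sqrt2$. Let $n=4B$, $B\ge1$,
$0<\epsilon\le\epsilon_{\max}$ and $0<\delta\le1/8$. There is a nonadaptive
learner that uses
\[
 O\bigl(n^4[n^2+\log(1/\delta)]/\epsilon^2\bigr)
\]
quartic signs and time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.
It outputs a circuit $U_{\hat R}$ of $O(n^2)$ finite-precision plane rotations.
For every target in the paired orbit, $U_{\hat R}\ket\Omega$ is within trace
distance $\epsilon$ with probability at least $1-\delta$.

Conversely, reaching infidelity $\epsilon^2$ with probability $1-\delta$ on the
whole orbit takes
$\Omega_{\epsilon_{\max}}(n^4[n^2+\log(1/\delta)]/\epsilon^2)$ quartic signs in
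the worst case. This holds for adaptive learners with mixed reports and
unbounded computation.
\end{theorem}

\subsection{Unknown blocks with reference preparations}
\begin{theorem}[Optimal reference-assisted learning]\label{thm:two}
Let $n\ge6$, $0<f\le1/2$ and $0<\delta<1$. There is a learner that outputs a
structured input $\hat\Xi$ and a Gaussian circuit $U_{\hat R}$ such that, for
every target, $U_{\hat R}\ket{\hat\Xi}$ has infidelity at most $f$ with
probability at least $1-\delta$. Its number of real-arithmetic operations is
polynomial in $n$, $1/f$ and $\log(1/\delta)$. For $f\le1/n$ and
$\delta\le1/2$ its expected number of runs is
\[
 O\bigl([n^2+\log(1/\delta)]/f\bigr)
\]
on every target. In this range every learner with the same guarantee needs this
order of expected runs in the worst case. The lower bound permits arbitrary
finite-outcome measurements of each supplied state, adaptive stopping, mixed
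reports and unbounded computation.
\end{theorem}

\subsection{Learning procedures}
\noindent\emph{Paired orbit (Appendix~\ref{app:one}).}
\begin{enumerate}
\item Measure every quartet in three independent banks. From the first two,
form the matrix $T(u)$ of~\eqref{eq:T}, which is linear in $u\in\R^d$.
\item From random starts, repeatedly replace $u$ by a leading right singular
vector of $T(u)$. The final $u$ and the seven leading vectors span one block.
\item Orthogonalize the blocks. Fit an $8\times8$ orthogonal matrix inside each
with the third bank.
\end{enumerate}

\noindent\emph{Unknown blocks (Appendix~\ref{app:two}).}
\begin{enumerate}
\item Estimate $R$, up to mode phases, from a coarse and a fine round of
references.
\item Read the partition from the affine hull of the input records.
\item Reduce each block to one particle and estimate its density matrix.
\item Verify the proposal on fresh targets, and start again if it fails.
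\end{enumerate}

\section{Scope and interpretation}\label{sec:scope}
Both theorems are proved over their full ranges, with their upper and lower
bounds. We do not analyse the particular algorithms of~\cite{source}, and we do
not reproduce the numerical constants given there alongside the theorems. Our
first learner is polynomial but has a high degree. It uses
$O(n^8\log(n/\delta))$ random starts and a grid search in the fixed group
$O(8)$. Our verifier has gap $1/162$, where~\cite{source} obtains $1/5$.
Neither choice affects the theorems.

\section{Discussion}\label{sec:discussion}
The table lists the parts of the original argument that are replaced.
\begin{center}\small
\begin{tabular}{@{}p{.53\textwidth}p{.41\textwidth}@{}}
\toprule
In~\cite{source} & Here\\
\midrule
Spin representation and local decoder & Stabilizer group; grid search\\
Commutant stability, pencil filtering, block insertion with corrections,
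orbit chart and gradient ascent & One contraction inequality
(Lemma~\ref{lem:step})\\
Finite-field probes, bias estimates, correction schedule, click and leakage
tests & One unbiased record (Lemma~\ref{lem:record})\\
Grouping of frequent and light branches & Signs of one projector
(Lemma~\ref{lem:structure})\\
Cayley cube; van Trees argument on $SO(2n)$ & One cube for both models
(Lemma~\ref{lem:cube})\\
\bottomrule
\end{tabular}
\end{center}

Several ideas are taken from~\cite{source} and reproved. For
Theorem~\ref{thm:one} these are the spectrum of the quartic matrix, the parent
operator bound, the use of a fresh bank against a pilot eigenspace, and the
hard family with one axis per block in a flat frame. For Theorem~\ref{thm:two}
they are the plane estimator, the second-order effect of frame errors on
patterns, the reduction to one particle with borrowed vacant modes, the
fit-and-verify loop, and the Bayesian confidence bound. Our lower bound for
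Theorem~\ref{thm:one} and our confidence bound for Theorem~\ref{thm:two} are
condensed forms of theirs.

Power iteration with restarts is standard in tensor
decomposition~\cite{anandkumar}. Spectral truncation, and Gaussian contraction
conditioned on one large coefficient, come from~\cite{ma,schramm}. Measuring
noise against the true components appears in~\cite{auddy}. The stabilizer
description of the magic state and Hamming-type Majorana codes are
known~\cite{bravyi,hastings}. Our coarse covariance record is the matchgate
shadow~\cite{zhao,wan}, and our amplitude estimator is a random-basis
shadow~\cite{huang}. Verification through a spectral gap
follows~\cite{pallister}, and the cube argument is a second-moment form of
Assouad's method~\cite{tsybakov}.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\numberwithin{equation}{section}

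\section{Majorana algebra and testing tools}
\noindent\emph{Conventions.}
We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the
operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_1$ the sum of
the absolute entries. Put $\gamma(u)=\sum_pu_p\gamma_p$. For real skew $A$ put
$G(A)=\frac12\sum_{p<q}A_{pq}\gamma_p\gamma_q$. Then
\begin{equation}
 U_{e^A}=e^{G(A)},\qquad Z_j=-i\gamma_{2j-1}\gamma_{2j},\qquad
 X_jX_{j+1}=-i\gamma_{2j}\gamma_{2j+1}.\label{eq:jw}
\end{equation}
The quartic means of a state form a vector $x\in\Lambda^4\R^d$. A product of
$\gamma$'s along orthonormal vectors is alternating, so $U_R$ sends $x$ to
$R\cdot x:=(\wedge^4R)x$. Define the symmetric operator $Q(x)$ on
$\Lambda^2\R^d$ by
$\langle\alpha,Q(x)\alpha'\rangle=\langle x,\alpha\wedge\alpha'\rangle$. The
linear maps $u\otimes w\mapsto u\wedge w$ and
$\alpha\otimes\alpha'\mapsto\alpha\wedge\alpha'$ have norms $\sqrt2$ and
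$\sqrt6$.

\noindent\emph{Quoted inequalities.}
Besides the textbook inequalities of Weyl, Hoeffding and Chernoff, we use two
matrix tail bounds~\cite[Theorems 1.5 and 1.3]{tropp}. Let $A_i$ be fixed
$d_1\times d_2$ matrices with $\sum_i\|A_i\|^2\le\sigma^2$, and let $g_i$ be
independent standard Gaussians. Let $\bar H$ be the mean of $N$ independent
centered Hermitian $d\times d$ matrices of norm at most $a$. Then
\begin{equation}
 \Prob\Bigl\{\Bigl\|\sum_ig_iA_i\Bigr\|\ge t\sigma\Bigr\}\le(d_1+d_2)e^{-t^2/2},
 \qquad\Prob\{\|\bar H\|\ge t\}\le2d\,e^{-Nt^2/8a^2}.\label{eq:tropp}
\end{equation}

\subsection{The paired input as a stabilizer state}
Let $x_0$ be the quartic vector of $\Omega$ and let $x=R\cdot x_0$. Let
$r_1,\dots,r_d$ be the columns of $R$. The hidden block $W_b$ is the span of
$r_{8b-7},\dots,r_{8b}$. Write $P_b$ for its projector and $u_b=P_bu$.

\begin{lemma}[Quartic algebra]\label{lem:algebra}
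\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A Majorana monomial has zero mean in $\Omega$ unless it has $0$, $4$ or
$8$ factors in every block. The vector $x_0$ has $14B$ nonzero entries. They
equal $\pm1$, each lies inside a block, and seven contain any given index.
\item $Q=Q(x)$ has rank $28B$ and nonzero eigenvalues $1$ and $-3$. Moreover
\begin{equation}
 \tfrac13|Q(u\wedge w)|^2=w^\T M(u)w,\qquad
 M(u)=\sum_b\bigl(|u_b|^2P_b-u_bu_b^\T\bigr).\label{eq:M}
\end{equation}
\item For $S\in O(d)$ we have $|S\cdot x_0-x|\le6\|S-R\|_F$.
\item For $S\in O(d)$ the trace distance between $U_S\Omega$ and $U_R\Omega$ is
at most $|S\cdot x_0-x|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By covariance we may take $R=I$.

\noindent\emph{(a).}
The stabilizer group of $\omega$ is generated by $Z_1Z_2$, $Z_3Z_4$, $-Z_1Z_3$
and $X_1X_2X_3X_4$. By~\eqref{eq:jw} their Majorana supports are $1234$,
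$5678$, $1256$ and $2367$. Label an index $p$ by the binary digits $t_2t_1t_0$
of $p-1$. These supports have indicators $1+t_2$, $t_2$, $1+t_1$ and $t_0+t_1$,
which span the affine functions on $\mathbb F_2^3$. So the stabilizers are
supported on the empty set, the whole block and the 14 affine planes. A Pauli
operator has zero mean in a stabilizer state unless it is proportional to a
stabilizer.

\noindent\emph{(b).}
By (a), $Q$ kills pairs that meet two blocks and preserves each $\Lambda^2W_b$.
There $I-Q$ is the Gram matrix of the 28 unit vectors
$\gamma_p\gamma_q\omega$. The pairs form seven classes of four parallel lines,
and two pairs make up a plane exactly when they are parallel. So the Gram
entries are $\pm1$ within a class and $0$ between classes. The four vectors of
a class are therefore collinear, and $I-Q$ has eigenvalues $4$ and $0$. Thus
$Q^2=3I-2Q$ on $\Lambda^2W_b$. Alternation gives
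$\langle u_b\wedge w_b,Q(u_b\wedge w_b)\rangle=0$. Hence
$|Q(u\wedge w)|^2=3\sum_b|u_b\wedge w_b|^2$, which is~\eqref{eq:M}.

\noindent\emph{(c).}
Regard a four-form as an alternating tensor, which multiplies squared norms by
24. Summing~\eqref{eq:M} over a basis of vectors $w$ gives
$\|x_0(u,\cdot,\cdot,\cdot)\|_F^2=6\Tr M(u)=42|u|^2$. Replace $I$ by $S$ in one
tensor slot at a time. The total change is at most
$4\sqrt{42/24}\,\|S-I\|_F$.

\noindent\emph{(d).}
The $14B$ quartic stabilizers $s_j$ commute and generate the stabilizer group.
So $I-\ket\Omega\bra\Omega\preceq\sum_j(I-s_j)/2$. In the state $U_S\Omega$ the
right side has mean
$(|x_0|^2-\langle x_0,S\cdot x_0\rangle)/2=|S\cdot x_0-x_0|^2/4$.
\end{proof}

\subsection{Transcripts and a cube of rotations}
The affinity of two laws is $\sum_y\sqrt{p_yp'_y}$. By Cauchy--Schwarz, every
measurement on two pure states has affinity at least their overlap
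$|\langle\psi|\psi'\rangle|$. The sum of their projectors has norm
$1+|\langle\psi|\psi'\rangle|$. Hence
\begin{equation}
 |\langle\psi|\psi'\rangle|<1-2f\quad\Longrightarrow\quad
 \text{no report has infidelity at most $f$ with both.}\label{eq:separate}
\end{equation}

\begin{lemma}[Adaptive transcripts]\label{lem:transcript}
Suppose every allowed run has affinity at least $\beta\ge0$ under two
hypotheses. After at most $N$ runs, the two laws of the report have total
variation distance at most $\sqrt{1-\beta^{2N}}$.
\end{lemma}
\begin{proof}
Fix the private randomness and pad to $N$ runs. The same history leads to the
same next run under both hypotheses. Summing out the last outcome $N$ times
shows that the transcripts have affinity $\mathcal A\ge\beta^N$.
Cauchy--Schwarz bounds their total variation by $\sqrt{1-\mathcal A^2}$.
\end{proof}

Choose some of the Majorana indices. Call a state \emph{blind} if every nonempty
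monomial in them has zero mean. Take a graph on these indices with $D\ge15$
edges and maximum degree $\Delta$. For $f\le f_{\max}<1/2$ put
\[
 \kappa=144/(1-2f_{\max}),\qquad a=\sqrt{\kappa f/D}.
\]
For $s\in\{\pm1\}^D$ let $A_s$ be the skew matrix whose upper entry on edge $e$
is $as_e$, with zeros off the graph. Put $O_s=e^{A_s}$. Neighbours are strings
that differ in one place.

\begin{lemma}[Cube]\label{lem:cube}
Assume $a\Delta\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item The absolute column sums of $O_s$ are at most $2$. For neighbours $s,s'$
we have $\|O_s-O_{s'}\|_1\le8a$, and $U_{O_s}\psi$, $U_{O_{s'}}\psi$ have
overlap at least $1-4a^2$ for every blind $\psi$.
\item Fix a blind $\psi$ and a unitary $U$. Suppose that at most $N$ runs give
infidelity at most $f$ with probability at least $2/5$ on each target
$UU_{O_s}\psi$. If every run has affinity at least $1-\alpha$ between
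neighbours, then $N\ge1/(1800\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\noindent\emph{Distances.}
The absolute row and column sums of $A_s$ are at most $1/2$. So those of $O_s$
are at most $e^{1/2}$. Multiplication by $A_s$ on either side shrinks both
$\|\cdot\|_1$ and $\|\cdot\|_F$ by a factor of at least two. In either norm,
the terms of degree at least two in $e^{A_s}-e^{A_{s'}}$ therefore contribute
at most $e^{1/2}-1<2/3$ times the linear term. So the norm of $O_s-O_{s'}$ lies
between $1/3$ and $2$ times that of $A_s-A_{s'}$.

\noindent\emph{Overlaps.}
The rotation $O_s^\T O_{s'}$ lifts to
$\prod_j[\cos(\theta_j/2)+\sin(\theta_j/2)\gamma(u_j)\gamma(v_j)]$, with
orthonormal $u_j,v_j$ in the span of the chosen axes. In a blind state only the
product of the cosines has nonzero mean. The squared overlap thus lies between
$1-t$ and $e^{-t}$, where
$t=\sum_j\sin^2(\theta_j/2)=\|O_s-O_{s'}\|_F^2/8$. Each differing place adds
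$8a^2$ to $\|A_s-A_{s'}\|_F^2$. Neighbours have $t\le4a^2$, which
completes (a). Strings differing in at least $D/4$ places have
$t\ge\kappa f/36$, so their overlap is at most $e^{-2f/(1-2f)}<1-2f$.

\noindent\emph{Decoding.}
Draw $s$ uniformly. Let $\hat s$ be the first string whose target has
infidelity at most $f$ with the report, or a fixed string if there is none. On
success~\eqref{eq:separate} gives $\langle s,\hat s\rangle\ge D/2$, so
$\E\langle s,\hat s\rangle^2\ge D^2/10$. For $i\ne j$, pair each $s$ with its
neighbour in place $i$. Lemma~\ref{lem:transcript} gives
$\E[s_is_j\hat s_i\hat s_j]\le\sqrt{2N\alpha}$. Hence
$1/10\le1/15+\sqrt{2N\alpha}$.
\end{proof}

\section{Learning the paired orbit from quartic signs}\label{app:one}
This appendix proves Theorem~\ref{thm:one}. Put
\[
 \eta=\epsilon/2000,\qquad
 K=\bigl\lceil72\eta^{-2}\bigl(8d^2\log9+\log(8/\delta)\bigr)\bigr\rceil .
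\]
In each of three independent banks, measure every quartet $K$ times. The total
$3K\binom d4$ has the required order. Write the vectors of empirical means as
$y_i=x+\xi_i$.

\subsection{Three noise bounds}
Let $\Pi$ project onto the $28B$ eigenvectors of $Q(y_1)$ whose eigenvalues are
largest in modulus. For $u\in\R^d$ define linear maps on $\R^d$ by
\begin{equation}
 T(u)w=\frac{\Pi Q(y_2)(u\wedge w)}{\sqrt3},\qquad
 T_0(u)w=\frac{Q(x)(u\wedge w)}{\sqrt3},\qquad
 E(u)w=\frac{\Pi Q(\xi_2)(u\wedge w)}{\sqrt3}.\label{eq:T}
\end{equation}
The learner computes $T$. We have $T=\Pi T_0+E$ and $T_0(u)^\T T_0(u)=M(u)$.
The noise level of block $b$ is $\nu_b$, where
$\nu_b^2=\sum_{i=8b-7}^{8b}\|E(r_i)\|^2$.

\begin{lemma}[Noise]\label{lem:noise}
Each of the following fails with probability at most $\delta/8$:
(i) $\|Q(\xi_1)\|\le\eta$; (ii) $\sum_b\nu_b^2\le\eta^2$; (iii) the projection
of $\xi_3$ on a given $70B$-dimensional subspace, chosen independently of
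$\xi_3$, has norm at most $\eta$.
\end{lemma}
\begin{proof}
Let $\beta$ be a fixed bilinear map into $\Lambda^4\R^d$ from two real normed
spaces of dimension at most $4d^2$. Assume $|\beta|\le3$ on their unit balls.
Each ball has a $1/4$-net of at most $9^{4d^2}$ points, and the supremum of
$\langle\xi,\beta\rangle$ is at most twice its maximum on the nets. At one pair
of points, Hoeffding's inequality gives
$\Prob\{\langle\xi,\beta\rangle>\eta/2\}\le e^{-K\eta^2/72}$. So
$\sup\langle\xi,\beta\rangle\le\eta$ except with probability $\delta/8$.

For (i) take $\beta=\alpha\wedge\alpha'$. For (iii) take scalar multiplication
on the subspace. For (ii) condition on $\Pi$ and take
\[
 \beta(a,w)=\frac1{\sqrt3}\sum_{i=1}^da_i\wedge r_i\wedge w_i,\qquad
 a_i\in\ran\Pi,\quad\max_i|a_i|\le1,\quad\sum_i|w_i|^2\le1 .
\]
The dimensions are $3.5d^2$ and $d^2$. Since the $r_i$ are orthonormal,
$\sum_ia_i\otimes r_i\otimes w_i$ has norm at most one, and so $|\beta|\le2$.
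The supremum of $\langle\xi_2,\beta\rangle=\sum_i\langle a_i,E(r_i)w_i\rangle$
is $(\sum_b\nu_b^2)^{1/2}$.
\end{proof}

Assume (i) and (ii) from now on. By Cauchy--Schwarz, $\|E(u)\|\le\eta|u|$ and
$\|E(u_b)\|\le\nu_b|u_b|$. Weyl's inequality gives
$\|(I-\Pi)Q(y_1)\|\le\eta$, so $\|(I-\Pi)Q(x)\|\le2\eta$. The nonzero
eigenvalues of $Q(x)$ have modulus at least one, so $I-\Pi$ has norm at most
$2\eta$ on its range. Consequently
\begin{equation}
 \|T_0(u)\|=\max_b|u_b|,\qquad
 \|T(u)-T_0(u)\|\le2\eta\max_b|u_b|+\|E(u)\|.\label{eq:close}
\end{equation}

\subsection{One iteration for all tasks}
The \emph{leak} of $u$ from block $b$ is $|u-u_b|$.

\begin{lemma}[One step]\label{lem:step}
Let $u_b\ne0$ and $\mu=\max_{c\ne b}|u_c|$, with $\mu=0$ if $B=1$. Suppose
$\mu\le0.6|u_b|$ and $\|E(u)\|\le0.01|u_b|$. Then the seven leading right
singular vectors of $T(u)$ are orthogonal to $u$, and each has leak at most
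$4(\eta\mu+\|E(u)\|)/|u_b|$.
\end{lemma}
\begin{proof}
Scale so that $|u_b|=1$, and omit the argument $u$. The top eigenvalue of $M$
is $1$, with multiplicity seven. By~\eqref{eq:close}, each of the seven leading
singular values $\sigma$ of $T$ is within $0.02$ of $1$. Its vector $w$ is
orthogonal to $u$ because $Tu=0$. Since $\Pi T=T$,
\[
 \sigma^2w=(T_0+E)^\T Tw=Mw+T_0^\T(T-T_0)w+E^\T Tw .
\]
Apply $P=I-P_b$. It commutes with $M$, and $\|T_0P\|^2=\|MP\|=\mu^2$. Hence
\[
 (\sigma^2-\mu^2)|Pw|\le\mu(2\eta+\|E\|)+\sigma\|E\|\le2(\eta\mu+\|E\|).
\]
Finally, $\sigma^2-\mu^2\ge1/2$.
\end{proof}

Let $\mathsf w(u)$ be a leading right singular vector of $T(u)$. Starting from
an empty list, repeat the following $\lceil2(8d)^8\log(8B/\delta)\rceil$ times.
\begin{enumerate}
\item Draw $g\sim N(0,I_d)$ and put $u=\mathsf w(g)$.
\item Abandon this start if $\|T(u)\|<0.99$, or if $|V^\T u|>1/2$ for a listed
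frame $V$.
\item Apply $u\leftarrow\mathsf w(u)$ a total of
$\lceil\log_2(\sqrt B/\eta)\rceil$ times. List the $d\times8$ frame formed by
$u$ and the seven leading right singular vectors of $T(u)$.
\end{enumerate}

\begin{lemma}[All blocks]\label{lem:blocks}
Except with probability $\delta/8$, the list consists of one frame $V_b$ for
each block, and there are orthonormal bases $F_b$ of $W_b$ with
$\sum_b\|V_b-F_b\|_F^2\le(44\eta)^2$.
\end{lemma}
\begin{proof}
\noindent\emph{Test.}
For unit $u$, \eqref{eq:close} places $\|T(u)\|$ within $3\eta$ of
$\max_b|u_b|$. So a surviving $u$ has leak below $0.2$ from some block $b$.
Conversely, leak at most $0.01$ implies $\|T(u)\|>0.99$.

\noindent\emph{Refinement.}
Let a unit $u$ have leak $e\le0.2$. Then $\mu\le e$ and
$\|E(u)\|\le\nu_b+\eta e$. By Lemma~\ref{lem:step}, the seven leading vectors
have leak at most
\begin{equation}
 e/2+5\nu_b<0.2 .\label{eq:contract}
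\end{equation}
So the eight listed columns are orthonormal and have leak at most
$e_b=10\nu_b+\eta/\sqrt B$. Principal angles obey
$2-2\cos\theta\le2\sin^2\theta$. Hence some orthonormal basis $F_b$ of $W_b$
has $\|V_b-F_b\|_F\le4e_b$. Also $\sum_be_b^2\le(11\eta)^2$. In particular
$|V_b^\T u|$ is within $0.05$ of $|u_b|$ for unit $u$. The second test in
step 2 therefore removes exactly the repeated blocks.

\noindent\emph{Coverage.}
Fix $b$ and put $t^2=4\log(8d)$. Since $\E e^{|g_c|^2/4}=16$, we have
$\max_{c\ne b}|g_c|\le t$ except with probability $16B/(8d)=1/4$.
By~\eqref{eq:tropp} and (ii), $\|E(g-g_b)\|\le\eta t$ except with probability
$4.5d/(8d)^2<1/4$. Independently, $|g_b|\ge2t$ with probability at least
$e^{-2t^2}=(8d)^{-8}$, as two of its coordinates already show. On these three
events $\mu\le|g_b|/2$ and $\|E(g)\|\le1.5\eta|g_b|$. Lemma~\ref{lem:step} then
gives $\mathsf w(g)$ a leak of at most $8\eta<0.01$. Each start thus reaches
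block $b$ with probability at least $(8d)^{-8}/2$. A union bound over $b$
finishes the proof.
\end{proof}

\subsection{Proof of the upper bound}
\noindent\emph{Assembly.}
Reordering the eight-column blocks of $R$ does not change $x$, so we may assume
they are in list order. Let $\tilde V$ be an orthogonal matrix nearest to
$[V_1,\dots,V_B]$ in Frobenius norm. It is within $88\eta$ of the orthogonal
matrix $[F_1,\dots,F_B]$.

Let $\mathcal N$ be an $(\eta/\sqrt B)$-net of $O(8)$. A grid on 28 rotation
angles, with an optional reflection, gives one of size $(B/\epsilon)^{O(1)}$.
The candidates are the matrices $S=\tilde V\diag(D_1,\dots,D_B)$ with
$D_b\in\mathcal N$. Let $\hat R$ be the candidate maximizing
$\langle y_3,S\cdot x_0\rangle$. This score is a sum with one term for each
$D_b$, so the search takes polynomial time.

\noindent\emph{Error.}
Some candidate is within $89\eta$ of $R$. By Lemma~\ref{lem:algebra}(c) its
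quartic vector $x'$ has $|x'-x|\le534\eta$. All vectors $S\cdot x_0$ have equal
norm and lie in the $70B$-dimensional space
$\bigoplus_b\Lambda^4(\ran\tilde V_b)$. Among them, $\hat x=\hat R\cdot x_0$ is
therefore nearest to the projection $\bar y$ of $y_3$ on that space. By
Lemma~\ref{lem:noise}(iii), $|\bar y-x'|\le535\eta$. Hence
\[
 |\hat x-x|\le2|\bar y-x'|+|x'-x|\le1604\eta .
\]
Lemma~\ref{lem:algebra}(d) bounds the trace distance by $0.41\epsilon$. This
also forces $\det\hat R=1$, since states of opposite parity are orthogonal. The
failure probability so far is at most $\delta/2$. If the list length or the
determinant is wrong, the learner returns the identity.

\noindent\emph{Finite precision.}
The data are rational. Gaussian vectors rounded to $p$ binary places can be
sampled from fair bits in polynomial time, with total variation error
$\delta/8$ over the whole run. Symmetric eigendecompositions and singular value
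decompositions can be computed with backward error $2^{-p}$ in time polynomial
in their size and $p$~\cite[Chapter 8]{golub}. That is, the output is within
$2^{-p}$ of an exact decomposition of a matrix within $2^{-p}$ of the input.
These errors add $d^{O(1)}2^{-p}$ to the bounds on $\|Q(\xi_1)\|$, $\|E(u)\|$,
the leaks, the frame distances and the scores. They do not build up under the
contraction~\eqref{eq:contract}, and every threshold above has a constant
margin. So $p=O(\log(d/\epsilon))$ keeps the trace distance below
$\epsilon/2$. Finally, Givens elimination writes $\hat R$ as at most
$\binom d2$ plane rotations. An angle error $h$ moves the state by at most
$h/2$, so rounding each angle to within $\epsilon/d^2$ costs less than
$\epsilon/2$.\hfill$\square$

\subsection{Proof of the lower bound}
Put $f=\epsilon^2$ and $f_{\max}=\epsilon_{\max}^2$. Constants here, including
a threshold $B_0$, may depend on $\epsilon_{\max}$.

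\noindent\emph{A flat frame.}
Take $H\in SO(d)$ with entries at most $\sqrt{2/d}$ in modulus. The discrete
sine transform will do, after negating a row if necessary. Let $O,O'\in SO(d)$
have absolute column sums at most $2$. Then $HO$ and $HO'$ have entries
$O(d^{-1/2})$. By Lemma~\ref{lem:algebra}(a), each coordinate of $HO\cdot x_0$
is a signed sum of $14B$ minors of $HO$ of order four, and each column occurs
in seven of them. Replacing one column at a time gives, for every quartet $I$,
\[
 |(HO\cdot x_0)_I|\le C/d,\qquad
 |(HO\cdot x_0-HO'\cdot x_0)_I|\le C\|O-O'\|_1/d^2 .
\]
Signs with means $m,m'\in[-\frac12,\frac12]$ have affinity at least
$1-(m-m')^2/4$. So for $B\ge B_0$, every run on $U_{HO}\Omega$ and
$U_{HO'}\Omega$ has affinity at least
\begin{equation}
 1-C'\|O-O'\|_1^2/d^4 .\label{eq:flat}
\end{equation}

\noindent\emph{Dimension.}
Let $B\ge B_0$ and choose one index from each block. Then $\Omega$ is blind.
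Place these indices on a cycle and join each to the next
$k=\lfloor B/(8\kappa)\rfloor$. This graph has $D=kB=\Omega(n^2)$ edges, and
$a\Delta=2\sqrt{\kappa fk/B}\le1/2$. By~\eqref{eq:flat}, Lemma~\ref{lem:cube}
applies with $\alpha=O(a^2/d^4)$. It gives $N=\Omega(n^6/f)$.

\noindent\emph{Confidence.}
Take $O=I$, and let $O'$ rotate the first two axes by $\theta\in(0,\pi)$, where
$\cos(\theta/2)=(1-2f)^2$. Then $\|O-O'\|_1=O(\sqrt f)$. Quadratic means vanish
in $\Omega$, so the two targets have overlap $(1-2f)^2<1-2f$.
By~\eqref{eq:separate} the laws of the report have total variation at least
$1-2\delta$. Lemma~\ref{lem:transcript} gives
$\beta^{2N}\le4\delta\le\delta^{1/3}$. For $B\ge B_0$ take $\beta$
from~\eqref{eq:flat}, obtaining $N=\Omega(n^4\log(1/\delta)/f)$. For $B<B_0$
take $\beta=(1-2f)^2$. This gives $N=\Omega(\log(1/\delta)/f)$, which is the
whole claim for bounded $n$.\hfill$\square$

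\section{Learning unknown blocks from references}\label{app:two}
This appendix proves Theorem~\ref{thm:two}. We may assume $f\le1/n$ and
$\delta\le1/2$, since a looser request can be run at these values. We first
construct a fit that uses $O(n^2/g)$ runs and has infidelity $O(g)$ with
probability at least $0.9$, for any $0<g\le1/n$.

\noindent\emph{Conventions.}
The covariance is the skew matrix with
$\Gamma_{pq}=\langle-i\gamma_p\gamma_q\rangle$ for $p\ne q$. For $U_R\ket z$ it
equals $R\Gamma_zR^\T$, where $\Gamma_z=\sum_j(-1)^{z_j}J_j$ and
$J_j=e_{2j-1}e_{2j}^\T-e_{2j}e_{2j-1}^\T$. A mode phase is an element of
$SO(2)^n$; its circuit multiplies each Fock state by a phase. Any disjoint
Majorana pairs can be measured together in one run, because a signed
permutation in $SO(d)$ maps them to occupations.

Split a skew matrix as $A=A'+A''$, where $A'$ consists of its diagonal
$2\times2$ blocks. Then $G(A')$ generates mode phases. The vector
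$G(A'')\ket z$ is supported at Hamming distance two from $z$. Cauchy--Schwarz
on the four terms of each pair of modes gives
\begin{equation}
 |G(A'')\ket z|\le\|A\|_F .\label{eq:flip}
\end{equation}

\subsection{Two unbiased covariance records}
\begin{lemma}[Coarse and fine records]\label{lem:record}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item One copy of any state gives a real skew $\hat\Gamma$ with
$\E\hat\Gamma=\Gamma$ and $\|\hat\Gamma\|=d-1$.
\item Given $z$, three copies of $\psi=U_S\ket z$ with $\|S-I\|_F\le1$ give a
real skew $\hat\Gamma$ with $\E\hat\Gamma=\Gamma$ and
$\E\|\hat\Gamma\|_F^2=O(n^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), measure the pairs of a uniform perfect matching of the Majorana
indices. Multiply the outcomes by $d-1$ and set the other entries to zero.

\noindent\emph{Two probes.}
For (b), let $h_j$ be the projector on the event that mode $j$ differs from
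$z_j$. Fix indices $p,q$ in different modes $j,k$ and put $F=h_jh_k$. We use
$h_j\gamma_p=\gamma_p(1-h_j)$ and $h_k\gamma_p=\gamma_ph_k$.

On the first copy apply the reflection $\gamma(u)$, where $u$ has independent
uniform entries $\pm d^{-1/2}$. To make the circuit even, follow it by
$\gamma_1$ and flip the first output bit back. Then
\[
 d^2\,\E\bigl[u_pu_q\,\gamma(u)F\gamma(u)\bigr]
 =\gamma_pF\gamma_q+\gamma_qF\gamma_p=\gamma_p\gamma_q(h_j-h_k).
\]
For the second copy, split the $d$ indices uniformly into halves. Let $v$ and
$w$ have independent uniform entries $\pm n^{-1/2}$ on the first and second
half, respectively, and zeros elsewhere. Apply the braid
$W=(I+\gamma(v)\gamma(w))/\sqrt2$. The part of $W^\dagger FW$ that is odd in
$v$ is $\frac12[F,\gamma(v)\gamma(w)]$, and $\E v_p^2w_q^2=1/(d(d-1))$. So
\[
 2d(d-1)\,\E\bigl[v_pw_q\,W^\dagger FW\bigr]
 =[F,\gamma_p\gamma_q]=\gamma_p\gamma_q(1-h_j-h_k).
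\]
The two right sides add up to
\[
 \gamma_p\gamma_q(1-2h_k)=(-1)^{z_k}\gamma_p\gamma_qZ_k
 =(-1)^{z_k+q+1}(-i\gamma_p\gamma_{q'}),
\]
where $q'$ is the other index of mode $k$. The two weighted readouts of $F$
thus give an unbiased estimate of $\Gamma_{pq'}$, for all $p,q$ at once. Read
the entries $\Gamma_{2j-1,2j}=\langle Z_j\rangle$ from the third copy, and take
the skew part of the result.

\noindent\emph{Variance.}
Put $\mathsf N=\sum_jh_j$. Both weights have modulus at most $4d$, and a
readout has $F\ne0$ for at most $4\mathsf N^2$ pairs $(p,q)$. It suffices to
bound $\langle\mathsf N^2\rangle$ after each probe. We have
$[\mathsf N,\gamma(u)]=i\gamma(u')$ with $|u'|=|u|$, so a probe increases
$|\mathsf N\psi|$ by at most $\sqrt2$.

Now $\mathsf N=n/2+iG(\Gamma_z)$ kills $\ket z$. Hence
$|\mathsf N\psi|=|G(A)\ket z|$, where $A=S^\T\Gamma_zS-\Gamma_z$ has
$\|A\|_F\le2$. Since $\|\Gamma_z+A\|_F=\|\Gamma_z\|_F$,
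\[
 |G(A')\ket z|=\tfrac14|\langle A,\Gamma_z\rangle_F|=\tfrac18\|A\|_F^2 .
\]
With~\eqref{eq:flip} this gives $|\mathsf N\psi|\le3$.
\end{proof}

\begin{lemma}[The frame in two rounds]\label{lem:frame}
With probability at least $0.96$, $O(n^2/g)$ references give $\hat R\in SO(d)$
with $\|\hat R-RT\|_F^2\le g$ for some mode phase $T$.
\end{lemma}
\begin{proof}
\noindent\emph{One round.}
Take $N$ independent trials. Each draws a uniform $z$ and an unbiased record
$\hat\Gamma$ of $U_R\ket z$ with $\E\|\hat\Gamma\|_F^2\le v$. Let $\hat H_j$ be
the sample mean of $i(-1)^{z_j}\hat\Gamma$. Its expectation $H_j=iRJ_jR^\T$ has
eigenvalues $1,-1,0,\dots,0$. The top eigenvectors
$w_j=(r_{2j-1}-ir_{2j})/\sqrt2$ are orthonormal. Therefore
\[
 Y=\sum_j|(\hat H_j-H_j)w_j|^2\qquad\text{satisfies}\qquad
 \E Y\le\frac1N\sum_j\E|\hat\Gamma w_j|^2\le\frac vN .
\]
Suppose that $\|\hat H_j-H_j\|\le1/3$ for every $j$. All eigenvalues of
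$\hat H_j$ but the largest are then at most $1/3$. So its top eigenvector
$\hat w_j$ makes an angle with $w_j$ whose sine is at most
$\frac32|(\hat H_j-H_j)w_j|$. The matrix with columns
$\sqrt2\,\mathrm{Re}\,\hat w_j$ and $-\sqrt2\,\mathrm{Im}\,\hat w_j$ is thus
within $3\sqrt Y$ of some $RT$. Its nearest rotation $\hat R$, found from a
singular value decomposition, is within $6\sqrt Y$. By Markov's inequality,
$36Y\le3600v/N$ except with probability $0.01$.

\noindent\emph{Coarse round.}
Use record (a), with $v=d^3$ and $N=3600d^3$. By~\eqref{eq:tropp}, the
condition on the $\hat H_j$ fails with probability at most
$d^2e^{-50d}<0.01$. We obtain $R_1$ with $\|R_1-RT\|_F\le1$.

\noindent\emph{Fine round.}
Up to phase, $U_{R_1}^\dagger U_R\ket z=U_S\ket z$ with $S=R_1^\T RT$. Take
record (b) of this state and conjugate it by $R_1$. Now $v=O(n^2)$, and we use
$N=\lceil3600v/g\rceil$. By Markov's inequality in Frobenius norm, the
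condition on the $\hat H_j$ fails with probability at most $9nv/N<0.01$.
\end{proof}

\subsection{The partition from an affine hull}
\begin{lemma}[Retained patterns]\label{lem:structure}
With probability at least $0.98$, $O(n^2/g)$ input copies identify the cores,
branches and blocks that remain after deleting branches of total weight at most
$2g$. Deleted branches join $C_0$, and a branch left alone in its block
joins $C_1$.
\end{lemma}
\begin{proof}
\noindent\emph{Deletion.}
Put $\tau=g/n$. In a first batch of $Cn/\tau$ records, keep the modes occupied
with frequency at least $2\tau$. A branch is kept or deleted as a whole. By
Chernoff's bound, with probability $0.99$ all modes with occupation probability
at least $4\tau$ are kept, and none with probability below $\tau$. There are at
most $n/3$ branches. So each block keeps its heaviest branch, and the deleted
weight is at most $2g$.

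\noindent\emph{The hull.}
Call a pattern retained if it occupies only kept modes. A fresh record is
retained with probability at least $1/2$. Given this, its blocks are
independent and every kept branch has probability at least $\tau$. Suppose the
retained records seen so far in a second batch have a nonempty affine hull that
misses a retained pattern. Some affine function vanishes on this hull but not
on that pattern. It is a sum over blocks, so it distinguishes two branches of
one block. Conditioning on the other blocks shows that the next record enlarges
the hull with probability at least $\tau/2$. At most $n+1$ enlargements occur,
counting the first record. So $200(n+1)/\tau$ records give the full hull with
probability $0.99$.

\noindent\emph{Reading the partition.}
The direction space of the full hull is the orthogonal sum, over blocks, of the
spaces $\{\sum_lt_l\mathbf1_{F_l}:\sum_lt_l=0\}$. With $s=\sum_l1/|F_l|$, the
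projector on such a space has, between a mode of $F_l$ and a mode of $F_m$, the
entry
\[
 \frac{\delta_{lm}}{|F_l|}-\frac1{s\,|F_l|\,|F_m|}.
\]
So the full projector is positive within a branch, negative between branches of
one block, and zero elsewhere. Its zero rows are the core modes, whose
occupations appear in any retained record.
\end{proof}

\subsection{The amplitudes}
Assume that the last two lemmas succeeded. Let $\Pi_\circ$ project onto the
retained patterns, and put $\Xi'=U_{\hat R}^\dagger\Psi$.

\begin{lemma}[Second-order error on patterns]\label{lem:transfer}
There is a structured input $\Phi$ on the retained partition with
$|\Pi_\circ\Xi'-\Phi|\le6g$. Consequently $\Phi$ has infidelity at most $12g$
with $\Xi'$, and every operator $K$ commuting with $\Pi_\circ$ obeys
\begin{equation}
 |\bra{\Xi'}K\ket{\Xi'}-\bra\Phi K\ket\Phi|\le24g\|K\|.\label{eq:bias}
\end{equation}
\end{lemma}
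\begin{proof}
Write $\hat R^\T RT=e^A$ with $\|A\|_F\le\frac\pi2\sqrt g$. Put
$\psi_t=e^{tG(A)}U_T^\dagger\Xi$ and $\phi_t=e^{tG(A')}U_T^\dagger\Xi$. Then
$\psi_1=\Xi'$ up to phase, and $\phi_t$ is $\Xi$ with altered branch phases.
Let $\Pi$ now project onto all patterns of $\Xi$, and write $G''=G(A'')$.
Patterns are at least six apart. So $\Pi G''\Pi=0$, and the images under $G''$
of distinct patterns have disjoint supports. By~\eqref{eq:flip},
$\|G''\Pi\|\le2\sqrt g$. Duhamel's formula reads
\[
 \psi_t-\phi_t=\int_0^te^{(t-s)G(A)}G''\phi_s\,ds
 =\int_0^te^{(t-s)G(A')}G''\psi_s\,ds .
\]
The first integral gives $|\psi_t-\phi_t|\le2\sqrt g$ for $t\le1$. Apply $\Pi$
to the second and use $\Pi G''\psi_s=\Pi G''(\psi_s-\phi_s)$. This gives
$|\Pi(\psi_1-\phi_1)|\le4g$. Let $\Phi$ be the normalization of
$\Pi_\circ\phi_1$; normalizing moves it by at most $2g$. This proves the first
claim. The others follow from it and from
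$|(I-\Pi_\circ)\Xi'|^2\le1-(1-6g)^2\le12g$.
\end{proof}

\noindent\emph{Reduction to one particle.}
Permuting modes is a passive circuit, and it changes branch amplitudes only by
known signs. We may therefore make each block an interval. Structured inputs
are then tensor products over blocks, and the blocks can be measured in
parallel. Write $\ket{F_l}$ for the state of a block in which only branch $l$
is occupied.

Declare some branches of a block \emph{active} and choose one \emph{marker}
mode in each. Place the other modes of the active branches at the end of the
block, and measure $X_aX_{a+1}$ along that interval. By~\eqref{eq:jw} these are
disjoint Majorana pairs. They reveal the outcomes of an $X$-basis measurement
up to a global flip. Let $\mathsf X_l$ be the product of $X_a$ over the
non-marker modes of branch $l$, and let $s_l$ be its outcome. The branch sizes
have equal parity, so a global flip preserves every product $s_ls_m$. Our rules
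use only these products, and we may calculate as if each $X_a$ were measured.

A superposition $\sum_lv_l\ket{F_l}$ of active branches gives uniform
$X$-outcomes. It leaves one particle on the markers, in the state
$\sum_ls_lv_l\ket l$. In the same run, the markers and the inactive modes can
pass through any passive circuit chosen beforehand and then be read.

\begin{lemma}[Amplitudes]\label{lem:amplitudes}
With probability at least $0.98$, $O(n^2/g)$ targets give a structured input
$\hat\Xi$ with infidelity $O(g)$ relative to $\Xi'$.
\end{lemma}
\begin{proof}
\noindent\emph{The matrix.}
Consider a block with $L$ branches, all active, and let $c$ be its amplitude
vector in $\Phi$. Put $K_{lm}=\ket m\bra l\otimes\mathsf X_l\mathsf X_m$ and
$\Theta_{lm}=\bra{\Xi'}K_{lm}\ket{\Xi'}$. The operator $K_{lm}=K_{ml}^\dagger$
maps $\ket{F_l}$ to $\ket{F_m}$ and kills the other branches. So it commutes
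with $\Pi_\circ$ and has mean $c_l\bar c_m$ in $\Phi$. Diagonalizing the
$\mathsf X_l$ shows that $\|\sum_{l,m}Y_{ml}K_{lm}\|\le\|Y\|$ for every matrix
$Y$. Hence~\eqref{eq:bias} gives $\|\Theta-cc^\dagger\|_F\le24g$.

\noindent\emph{Its estimate.}
Record zero unless exactly one marker mode is found occupied. On one copy read
the markers directly; this estimates the diagonal of $\Theta$. On another,
apply the passive circuit $V=\mathcal F\diag(\zeta)$. Here $\mathcal F$ is the
unitary Fourier matrix, and the $\zeta_l$ are independent and uniform in
$\{\pm1,\pm i\}$. If the particle appears at $y$, record
$Ls_ls_m\overline{V_{yl}}V_{ym}$ for all $l\ne m$. For a one-particle matrix
$\varrho$, outcome $y$ has probability
$\sum_{i,j}V_{yi}\varrho_{ij}\overline{V_{yj}}$. In the mean of the record, the
average over $\zeta$ retains only $(i,j)=(l,m)$. So that mean is $\Theta_{lm}$.

All recorded entries have modulus at most one. After $N=\lceil n^2/g\rceil$
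repetitions, the sample means obey
\[
 \sum_b\E\|\hat\Theta_b-c_bc_b^\dagger\|_F^2\le n^2/N+n(24g)^2=O(g).
\]
Let $\hat c_b$ be a top eigenvector of $\hat\Theta_b$. Its projector is the
rank-one projector nearest to $\hat\Theta_b$, so this rounding at most doubles
the error. The infidelity of a product is at most the sum over its factors.
Markov's inequality and Lemma~\ref{lem:transfer} finish the proof.
\end{proof}

This completes the fit. Branches of zero amplitude are deleted as in
Lemma~\ref{lem:structure}. If the records give no admissible partition, the fit
returns the vacuum.

\subsection{Verification and the upper bound}
\begin{lemma}[A test with constant gap]\label{lem:verify}
For every proposal $U_{\hat R}\ket{\hat\Xi}$ there is an allowed one-copy test
that rejects a state of infidelity $X$ with probability between $X/162$ and
$X$. It takes polynomially many operations.
\end{lemma}
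\begin{proof}
Undo $U_{\hat R}$ and consider one proposed block
$\ket c=\sum_{l=1}^Lc_l\ket{F_l}$. Order the weights $w_l=|c_l|^2$
decreasingly, and make the $c_l$ positive by mode phases. Let $P$ project onto
the span of the $\ket{F_l}$, and let $P_c=\ket c\bra c$.

\noindent\emph{A random forest.}
Activate $k=\lfloor L/2\rfloor+1$ uniformly chosen branches. Any two branches
are both active with probability at least $1/4$. Independently, every $l$ picks
an index $m$ with probability $w_m$. If $m<l$ and both are active, join them by
an edge of weight $w_l$. These edges form a forest. Let $\Lambda_j$ be the total
edge weight at vertex $j$.

Split each non-isolated marker passively into one port for each incident edge,
with intensities proportional to the edge weights. This needs at most $k-2$
extra modes. Borrow them from the inactive branches, which have at least
$3(L-k)\ge k-2$ modes.

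\noindent\emph{Comparison along an edge.}
Let the block be in the state $v=\sum_lx_lc_l\ket{F_l}$. On its active part the
borrowed modes start empty. The ports of the edge from $l$ to $m$ then carry
amplitudes $s_lx_l\sqrt\alpha$ and $s_mx_m\sqrt\beta$, where
$\alpha=w_l^2/\Lambda_l$ and $\beta=w_lw_m/\Lambda_m$. Draw a fair sign $t$ for
this edge. Mix its ports so that one output has amplitude
\[
 \sqrt{\alpha\beta/(\alpha+\beta)}\,(s_lx_l-t\,s_mx_m).
\]
Reject if the markers and inactive modes hold exactly one particle, it is found
in such an output, and that edge has $t=s_ls_m$. An inactive branch puts at
least three particles in these modes, so it contributes nothing to rejection.
Given the forest, the rejection probability is
\[
 \frac12\sum_{l\to m}\frac{w_l\,|x_l-x_m|^2}{\Lambda_l/w_l+\Lambda_m/w_m}.
\]
It vanishes for $v=c$. For $m<l$, the edge $l\to m$ is present with probability
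at least $w_m/4$. The other edges entering a vertex $j$ have expected total
weight at most $\sum_iw_iw_j=w_j$. So, given this edge, $\E\Lambda_l\le2w_l$
and $\E\Lambda_m\le w_l+2w_m\le3w_m$. By Jensen's inequality, the mean
rejection effect $M$ satisfies
\[
 \bra vM\ket v\ge\frac1{40}\sum_{m<l}w_lw_m|x_l-x_m|^2
 =\frac1{40}\bra v(P-P_c)\ket v\qquad(v\in\ran P).
\]

\noindent\emph{General states.}
Since $0\preceq M\preceq I$, every $v$ satisfies
$|M^{1/2}Pv|^2\le2|M^{1/2}v|^2+2|(I-P)v|^2$. Hence
$I-P_c\preceq80M+81(I-P)$. With equal probability, run the test above or read
the occupations and reject outside $\ran P$. The effect $(M+I-P)/2$ kills $c$
and is at least $(I-P_c)/162$. Do this independently in all blocks, check the
core occupations, and accept if everything passes. The acceptance effect is a
tensor product. It fixes $\hat\Xi$ and has norm at most $1-1/162$ on the
orthogonal complement.
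\end{proof}

\noindent\emph{Proof of the upper bound.}
Take $g$ to be a small constant times $f$, so that a fit has infidelity at most
$f/1000$ with probability at least $0.9$. Test it on
$m=\lceil C\log(4/\delta)/f\rceil$ fresh targets, and accept if at most
$mf/400$ reject. By Chernoff's bound, a proposal with $X\le f/1000$ is refused
with probability at most $\delta/4$. A proposal with $X>f$ is accepted with
probability at most $\delta/4$.

Repeat with fresh data until a proposal is accepted. After
$\lceil\log_2(2/\delta)\rceil$ unsuccessful rounds, return the vacuum. Each
round accepts with probability at least $1/2$, so the expected number of rounds
is at most two. A false acceptance and exhaustion of the rounds each have
probability at most $\delta/2$. The expected cost is
$O([n^2+\log(1/\delta)]/f)$. All processing consists of linear algebra on
matrices of order at most $d$.\hfill$\square$

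\subsection{Proof of the lower bound}
Let $\bar N$ be the worst-case expected number of runs. We may assume it is
finite.

\noindent\emph{Confidence.}
Take $R=I$, and let the input $\psi$ be uniform on the unit sphere spanned by
two disjoint three-mode branches, with the other modes vacant. References carry
no information about $\psi$. Fix the private randomness and a complete
transcript that used $k$ copies of $\psi$. Its likelihood is a constant times
$\prod_{i\le k}\bra\psi E_i\ket\psi$, where the $E_i$ are the observed effects.
It thus equals $|L\psi^{\otimes k}|^2$ for a matrix $L$.

Let $u$ be a top eigenvector of the report compressed to the two branches.
Write $\psi=\sqrt{1-t}\,u+\sqrt t\,e^{i\phi}u^\perp$ up to phase. Under the
prior, $t$ and $\phi$ are independent and uniform. The fidelity is at most
$\max(1-t,1/2)$, so $t>f$ implies failure. Expand the likelihood in powers of
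$e^{i\phi}$ and average over $\phi$. The result is
\[
 (1-t)^k\sum_{j=0}^kb_j\Bigl(\frac t{1-t}\Bigr)^j,\qquad b_j\ge0 .
\]
The sum is nondecreasing in $t$. So the posterior probability of $t>f$ is at
least its value under the density proportional to $(1-t)^k$, namely
$(1-f)^{k+1}$. Averaging and applying Jensen's inequality gives
$\delta\ge(1-f)^{\bar N+1}$. Since $f\le1/6$ and $\delta\le1/2$,
\[
 \bar N\ge\frac{\log(1/\delta)}{-\log(1-f)}-1\ge\frac{\log(1/\delta)}{2f}.
\]

\noindent\emph{Dimension.}
Take $f_{\max}=1/6$, so that $\kappa=216$. If $f>1/(8\kappa)$, then $n\le1/f$
is bounded and the last display suffices. Otherwise take the vacuum input and
the complete graph on the indices $1,3,\dots,2n-1$. It has
$D=\binom n2\ge15$ edges, and $a\Delta\le\sqrt{2\kappa f}\le1/2$. Every Fock
state is blind. So for $R=O_s$, Lemma~\ref{lem:cube}(a) gives every run
affinity at least $1-4a^2$ between neighbours, whatever the request and the
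measurement. Stop the learner after $\lfloor10\bar N\rfloor$ runs. By Markov's
inequality it still succeeds with probability at least $1/2-1/10$.
Lemma~\ref{lem:cube}(b) yields $10\bar N\ge D/(7200\kappa f)$, that is,
$\bar N=\Omega(n^2/f)$. With the confidence bound this proves
Theorem~\ref{thm:two}.\hfill$\square$

\end{document}
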